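# Asymptotically Exact Learning Bounds for Domain Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier for a target domain is often trained on a few target examples and many examples from a related source. Blitzer, Crammer, Kulesza, Pereira and Wortman bounded the resulting risk using the $\mathcal H\Delta\mathcal H$-distance and the error of an ideal joint hypothesis. We find the best guarantee that these quantities permit for binary classification, in the worst case over classes of $M$ hypotheses. It is the value of an explicit convex program, for any division of the $n$ examples among labeled and unlabeled source and target samples. A multiplicative-weights learner and a lower bound for all learners meet at this value, up to a factor $1+o(1)$ and an additive $2/n^2$, whenever $\ln M\gg\ln^2 n$. At equal complexity terms the new bound is never larger than the earlier one, and it can be polynomially smaller. The results extend to several sources. They also extend to VC classes, where a logarithmic gap remains between the upper and lower bounds.

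## 1 Introduction

Labeled data are often plentiful in one setting and scarce in the setting where a model will be used. A medical classifier may be trained mostly on records from another hospital, and a spam filter mostly on other people's mail. In such cases we would like to know how much each kind of example is worth.

The main theorem of Blitzer et al. [3] gives one answer. It bounds the target risk of the hypothesis that minimizes a weighted average of the two empirical risks. However, the best weight improves that bound by only a constant factor over using one sample alone. Later minimax analyses [10, 11] leave constants unspecified. Neither type of result determines the true trade-off between the samples, or the exact point at which source data stop helping.

We determine the trade-off, with its leading constant, in the worst case over finite classes of a given size. We define a function $\Psi$ by a convex program over the law of a weighted vote, a reference prediction and a label. We prove a high-probability upper bound and a lower bound, both given by $\Psi$ at finite sample sizes. They agree to first order when the logarithm of the class size dominates the squared logarithm of the sample size. The agreement is uniform in the noise levels, the distance between domains, and the proportions of the four kinds of data. We then evaluate $\Psi$. For example, in noiseless problems with distance $2\rho$, source data become useless in the worst case once there are $\log_2 M/(2\rho)$ target labels. The earlier bound places this transition at order $1/\rho^2$.

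The same method covers multiple sources, with assumptions on the distances from any collection of source mixtures to the target.

## 2 A Model of Domain Adaptation

A *domain* is a distribution on $\mathcal X\times\{0,1\}$, so labels may be random given the instance. We write $P_S$ and $P_T$ for the source and target. A classifier $g:\mathcal X\to[0,1]$ predicts 1 with probability $g(x)$. Its risk on domain $D$ is $\epsilon_D(g)=\mathbb E_D|g(X)-Y|$. The class $\mathcal H$ consists of $\{0,1\}$-valued hypotheses, and

$$\tfrac12 d_{\mathcal H\Delta\mathcal H}=\sup_{h,h'\in\mathcal H}\big|P_S(h\ne h')-P_T(h\ne h')\big|,\qquad \lambda=\min_{h\in\mathcal H}\big(\epsilon_S(h)+\epsilon_T(h)\big).$$

The learner receives four independent i.i.d. samples: $m_S$ and $m_T$ labeled examples, and $m_S'$ and $m_T'$ unlabeled ones. Any of them may be empty. Their total size is $n\ge2$. The learner may be randomized, and its output need not belong to $\mathcal H$. For infinite classes we make the usual measurability assumptions.

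Let $R\subseteq[0,1]^2$ be closed and convex and contain the origin, and let $\rho\in[0,1]$. A pair of domains is **$(R,\rho)$-adaptable** if $\frac12d_{\mathcal H\Delta\mathcal H}\le\rho$ and some $h\in\mathcal H$ has $(\epsilon_T(h),\epsilon_S(h))\in R$. The triangle $\{(u,v):u+v\le\lambda\}$ gives the model of [3]. A box $[0,u]\times[0,v]$ tracks the two risks separately.

For comparison, here is the main theorem of [3]. For $m_S,m_T\ge1$ put

$$\Gamma_\alpha(K)=\sqrt{\Big(\frac{\alpha^2}{m_T}+\frac{(1-\alpha)^2}{m_S}\Big)\frac K2}.$$

**Theorem 1 (Blitzer et al. [3, Theorem 2]).** *Let $\mathcal H$ have VC dimension $d$, let $h_T^*$ minimize the target risk, and suppose $\frac12d_{\mathcal H\Delta\mathcal H}\le\rho$. Let $\hat h$ minimize $\alpha\hat\epsilon_T+(1-\alpha)\hat\epsilon_S$. With $K=d\ln(2(m_S+m_T))+\ln(1/\delta)$, with probability at least $1-\delta$,*

$$\epsilon_T(\hat h)\le\epsilon_T(h_T^*)+2\Gamma_\alpha(K)+2(1-\alpha)(\rho+\lambda).\tag{1}$$

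The original statement substitutes for $\rho$ an upper confidence bound computed from unlabeled data. The journal version [2] has larger constants. Our proofs do not use this theorem.

## 3 An Exact Bound Combining Source and Target Data

### 3.1 The bound

A *profile* $\mu=(\mu_S,\mu_T)$ is a pair of laws for a triple $(p,V,Y)\in[0,1]\times\{0,1\}^2$. One should think of $p$ as a weighted vote of the hypotheses at a random instance, $V$ as the prediction of a good hypothesis, and $Y$ as the label. A profile is *admissible* if

$$\big(\mu_T(V\ne Y),\ \mu_S(V\ne Y)\big)\in R,\tag{A1}$$

$$\big|\,\mathbb E_T|V-p|-\mathbb E_S|V-p|\,\big|\le\rho,\tag{A2}$$

$$\big|\,\mathbb E_T[2p(1-p)]-\mathbb E_S[2p(1-p)]\,\big|\le\rho.\tag{A3}$$

Index the nonempty samples by $j$. Let $n_j$ be the size of sample $j$, and let $\mathbb E_j$ denote expectation in its domain. Its *observation* is $O_j=(p,Y)$ if it is labeled and $O_j=p$ otherwise. Put $q_j=\mathbb E_j[V\mid O_j]$ and define

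$$I(\mu)=\sum_j n_j\,\mathbb E_j\,\mathrm{kl}(q_j\|p),\qquad B(\mu)=\inf_{\varphi:[0,1]\to[0,1]}\mathbb E_T|\varphi(p)-Y|.$$

Here $\mathrm{kl}$ is the binary relative entropy in nats, and $\varphi$ is measurable. Thus $I$ measures what the data reveal about the good hypothesis beyond the vote. The quantity $B$ is the least target error obtainable from the vote. Our bound is

$$\boxed{\ \Psi(K)=\sup\{B(\mu):\ \mu\text{ admissible},\ I(\mu)\le K\}.\ }$$

This program maximizes a concave function over a convex set, and $\Psi$ is nondecreasing and concave (Appendix A). It depends on $R$, $\rho$ and the sample sizes, but not on $\mathcal X$ or $\mathcal H$. For the box $R=[0,u]\times[0,v]$ we write $\Psi_{u,v,\rho}$, truncating subscripts at 1.

### 3.2 The learner

Set $\gamma=1/(n+1)$. For $a\in[0,1]$ write $a[1]=a$ and $a[0]=1-a$. A *rule* consists of a continuous function $\varphi:[\gamma,1-\gamma]\to[0,1]$ and, for each sample $j$, a continuous $(0,1)$-valued function $\hat q_j$ of the observation. Each $\hat q_j$ is defined for $p\in[\gamma,1-\gamma]$.

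Given a rule and a finite class, the learner proceeds as follows.

1. **Schedule.** In each of $L$ rounds, independently, select sample $j$ with probability $n_j/L$, and otherwise stay idle. Redraw the whole schedule until every $j$ is selected at most $n_j$ times. Here $L\ge n$ is large enough that one draw succeeds with probability at least $1/16$ (see Appendix B.2).

2. **Vote.** Start from $w_0\equiv1$. In round $t=0,\dots,L-1$, let
$$\bar p_t(x)=\frac{\sum_h w_t(h)h(x)}{\sum_h w_t(h)},\qquad p_t(x)=\gamma+(1-2\gamma)\bar p_t(x).$$

3. **Update.** If sample $j$ is selected, take its next unused example. Form the observation $o=(p_t(x),y)$ or $o=p_t(x)$, and set
$$w_{t+1}(h)=w_t(h)\,\frac{\hat q_j(o)[h(x)]}{p_t(x)[h(x)]}.$$
Idle rounds leave the weights unchanged.

4. **Output** $\hat g(x)=\frac1L\sum_{t<L}\varphi(p_t(x))$.

For $s\in(0,1)$, define the *gain* of the rule on a profile by

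$$G(\mu)=\sum_j n_j\Big(1-\mathbb E_j\Big[\Big(\frac{p[V]}{\hat q_j(O_j)[V]}\Big)^{s}\Big]\Big).$$

The analysis rests on two lemmas, proved in Appendix B. The first provides a single rule under which a large target error always forces a large gain.

**Lemma 1.** *Let $K>0$, $s\in(0,1)$ and $b>\Psi(K)$. There are a rule and a number $\kappa\ge0$ such that every admissible profile with $p\in[\gamma,1-\gamma]$ satisfies*

$$\mathbb E_T|\varphi(p)-Y|\le b+\kappa\Big(\frac{G(\mu)}{s(1-s)\gamma^s}-K\Big).$$

The second shows that the gain cannot stay large, because the weight of a hypothesis is bounded.

**Lemma 2.** *Let $|\mathcal H|\le M$. Fix a rule, $h\in\mathcal H$ and $s,\delta\in(0,1)$. Given the history before round $t$, let $\mu_t$ be the pair of laws of $(p_t(X),h(X),Y)$ under $P_S$ and $P_T$. With probability at least $1-\delta$,*

$$\frac1L\sum_{t<L}G(\mu_t)\le s(\ln M+1)+\ln(16/\delta).$$

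**Theorem 2.** *Let $|\mathcal H|\le M$ and $s,\delta\in(0,1)$, and put*

$$K_+=\frac{(n+1)^s}{1-s}\Big(\ln M+1+\frac{\ln(16/\delta)}s\Big).$$

*For every $R$, $\rho$ and $b>\Psi(K_+)$, there is a rule such that, on every $(R,\rho)$-adaptable pair of domains, $\epsilon_T(\hat g)\le b$ with probability at least $1-\delta$.*

If $\ln M\gg\ln(n+1)\ln(16/\delta)$, the choice $s^2=\ln(16/\delta)/(\ln M\,\ln(n+1))$ gives $K_+=(1+o(1))\ln M$.

### 3.3 A matching lower bound

**Theorem 3.** *Let $\mathcal H$ be the $M$ coordinate functions on $\mathcal X=\{0,1\}^M$. For $s,\xi\in(0,1)$, suppose that*

$$K_-=\frac{\ln M-\ln(n+1)-(2+1/s)\ln(1/\xi)}{(1+s)(n+1)^s}-1$$

*is nonnegative. Then every learner, even one that knows $R$ and $\rho$, satisfies*

$$\sup_{(R,\rho)\text{-adaptable pairs}}\mathbb E\,\epsilon_T(\hat g)\ge\Psi(K_-)-2\xi.$$

Let $\mathcal M$ be the minimax expected target risk over $(R,\rho)$-adaptable pairs, in the worst case over classes of at most $M$ hypotheses. The two theorems determine it.

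**Corollary 1.** *There are absolute constants $c,C>0$ such that, if $\theta=\ln(n+1)/\sqrt{\ln M}\le c$, then for all $R$, $\rho$ and sample sizes totaling $n$,*

$$\big|\mathcal M-\Psi(\ln M)\big|\le C\theta\,\big(\Psi(\ln M)-\Psi(0)\big)+\frac2{n^2}.$$

The proofs are in Appendix C. For a box with $u\le1/2$ we have $\Psi(0)\ge u$: take $p=V=0$, with $Y\sim\mathrm{Bernoulli}(u)$ on the target and $Y=0$ on the source. Corollary 1 therefore gives the leading constant of the excess $\mathcal M-u$ as well.

### 3.4 Unknown parameters and VC classes

The rule in Theorem 2 depends on $R$ and $\rho$, just as the best $\alpha$ in (1) depends on $\lambda$ and $\rho$. A validation sample removes this dependence and makes the output deterministic. Unlabeled data reduce a VC class to a finite one.

**Theorem 4.** *Let $\mathcal H$ have VC dimension $d\ge1$. Suppose the learner also receives $\ell\ge d$ fresh unlabeled points from each domain and $k\ge1$ fresh labeled target examples. Fix $s,\delta\in(0,1)$, and define $K_+$ with $M=(2e\ell/d)^d$. There is a learner, given no distances or risks, that outputs a $\{0,1\}$-valued classifier $\hat h$ with the following property. For every pair of domains and each $h\in\mathcal H$, with probability at least $1-4\delta$,*

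$$\epsilon_T(\hat h)\le b+C\sqrt{\frac{b\ln(nk/\delta)}k}+C\,\frac{\ln(nk/\delta)}k,$$

*where $C$ is an absolute constant, $\rho=\frac12d_{\mathcal H\Delta\mathcal H}$, and*

$$b=\Psi_{\epsilon_T(h)+\eta,\ \epsilon_S(h)+\eta,\ \rho+\eta}(K_+)+\frac1n,\qquad \eta=\frac1n+C\,\frac{\ln(M/\delta)}\ell .$$

*For a finite class, the same holds with $M=|\mathcal H|$, $\eta=1/n$ and no extra unlabeled points.*

The proof is in Appendix D. The class of Theorem 3 with $M=2^d$ has VC dimension at most $d$. So for $d\gg\ln^2n$, the lower bound for VC classes evaluates $\Psi$ near $d\ln2$, while the upper bound evaluates it near $d\ln(2e\ell/d)$. We do not close this gap.

## 4 Evaluating the Bound

The three results of this section hold for every $K>0$ and are proved in Appendix E. The first compares $\Psi$ with (1).

**Proposition 1.** *Let $m_S,m_T\ge1$. For all $t,t',u,v,\alpha\in[0,1]$,*

$$\min\{\Psi_{u,v,\rho}(K),\ \Psi_{t,t',\rho}(K)\}\le t+2\Gamma_\alpha(K)+2(1-\alpha)(\rho+u+v).$$

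Take $(t,t')$ to be the target and source risks of $h_T^*$, and $(u,v)$ those of a hypothesis attaining $\lambda$. Then the right side is that of (1). Theorem 4 thus recovers (1) for the best $\alpha$, with $K_+$ in place of $K$, up to $O(\eta)$ and the validation terms.

The next result gives the order of $\Psi$.

**Proposition 2.** *Let $u\le1/4$. Put $r_D=\min\{1,K/m_D\}$, with $r_D=1$ if $m_D=0$. Let $\omega=\min\{1,v+\rho+r_S\}$ and*

$$E=\min\Big\{\omega,\ r_T+\sqrt{r_T\min\{u,\omega\}}\Big\}.$$

*For any numbers of unlabeled examples, $\ E/8\le\Psi_{u,v,\rho}(K)-u\le4E$.*

For example, suppose $h_T^*$ has target risk $u=1/4$ and source risk $v=0$. Let $m_S\ge m_T$, let $r=K/m_T$ be small, and let $\rho=\sqrt r$. The excess term in (1) is at least $\sqrt r$ for every $\alpha$. Discarding either labeled sample also leaves $\Psi-u$ of order $\sqrt r$. With both samples it is of order $r^{3/4}$. The source confines the plausible hypotheses to a small ball, in which the noisy target labels are more effective.

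Without noise, and with enough unlabeled data, the program has a closed form.

**Proposition 3.** *Let $R=\{(0,0)\}$, $m=m_S+m_T\ge1$, $\beta=m_T/m$ and $m_S'=m_T'=m'\ge1$. With $K_2=K/\ln2$, define*

$$\Phi(\rho)=\min\Big\{\frac12,\ \frac{K_2}{2m_T},\ (1-\beta)\rho+\frac{K_2}{2m}\Big\},$$

*omitting the middle term if $m_T=0$. Then $\Phi(\rho)\le\Psi(K)\le\Phi\big(\rho+\sqrt{K/m'}\big)$.*

At $K=\ln M$, with $m_S\geq 1$ and $\rho>0$, the last two terms of $\Phi$ cross at

$$m_T=\frac{\log_2M}{2\rho}.$$

Above this threshold, $\Psi$ does not depend on the amount of source data. Below it, source data strictly reduce $\Psi$, provided $\Phi(\rho)<1/2$ and $m'$ is large enough. The phase transition noticed in [3] is therefore present in the minimax risk itself. Its location is different: with $\lambda=0$, the bound (1) selects $\alpha=1$ only when $m_T\ge K/(2\rho^2)$.

## 5 Learning from Several Sources

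Now let there be $N$ sources, and let $J\le2(N+1)$ be the number of nonempty samples. Let $R\subseteq[0,1]^{N+1}$ be closed and convex and contain the origin. Fix any set $\mathcal A$ of probability vectors on the sources, and a number $\rho_{\boldsymbol\alpha}\ge0$ for each $\boldsymbol\alpha\in\mathcal A$.

Call the domains adaptable if some hypothesis has its vector of risks in $R$ and

$$\tfrac12d_{\mathcal H\Delta\mathcal H}\Big(\sum_i\alpha_iP_i,\ P_T\Big)\le\rho_{\boldsymbol\alpha}\quad\text{for all }\boldsymbol\alpha\in\mathcal A.$$

A profile now has one law per domain. In (A1) use the vector of all $N+1$ errors. Impose (A2) and (A3) for each $\boldsymbol\alpha\in\mathcal A$, with the $\boldsymbol\alpha$-mixture of the source laws in place of $\mu_S$ and with $\rho_{\boldsymbol\alpha}$ in place of $\rho$. The definitions of $I$, $B$ and $\Psi$ are unchanged.

**Theorem 5.** *In this setting Theorems 2 and 3 hold, with $16$ replaced by $2^J$. Corollary 1 holds with*

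$$\theta=\sqrt{\ln(n+1)\,\big(J+\ln(n+1)\big)/\ln M}.$$

*Suppose moreover that $\boldsymbol\alpha\in\mathcal A$, that source $i$ has $m_i\ge1$ labeled examples, and that $u+\sum_i\alpha_iv_i\le\lambda_{\boldsymbol\alpha}$ for all $(u,v_1,\dots,v_N)\in R$. Then*

$$\Psi(K)\le2\lambda_{\boldsymbol\alpha}+\rho_{\boldsymbol\alpha}+\sqrt{\frac K2\sum_i\frac{\alpha_i^2}{m_i}}.$$

The proof is in Appendix F. At equal $K$, even this relaxation halves the distance and estimation terms of [3, Theorem 3]. Our $K_+$ grows with $J$, so the result is not suited to treating every example as a separate source.

## 6 Related Work

The model and the bound (1) come from [3, 2]. Mansour et al. [16] generalized the distance to other losses, and Awasthi et al. [1] gave bounds for general reweightings of the two samples.

The closest minimax results are those of Hanneke and Kpotufe. Under transfer-exponent conditions, they show that the optimal rate is, up to logarithms, the better of the source-only and target-only rates [10]. They later obtained faster rates from a finer modulus of transfer [11]. Gains from combining samples are also known in nonparametric models [21]. Chen and Feng [7] give an exact conversion from mixture to target hinge risk, and minimax rates up to constants for a structured family. None of these works determines the leading constant of the minimax risk under the $\mathcal H\Delta\mathcal H$-distance.

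For a single domain, Mathiasen et al. [17] obtain the optimal VC rate without logarithmic factors. When the source is useless, their bound has a better order than Theorem 4.

Our proofs adapt several known ideas. The learner is a form of weighted majority [15]. Predicting through a function of the vote, and proving sharp lower bounds with random experts, go back to [6, 20]. Haussler et al. [12] related Bayes and Gibbs errors to information gain, and their argument underlies the constant in Proposition 3. Turning a Bayesian information bound into a weight update by duality is in the spirit of [14]. The average disagreement in (A3) appears in the PAC-Bayesian analysis of [9]. The truncation argument in Theorem 3 is the soft-covering method [13, 8].

## 7 Conclusion

In the worst case over classes of $M$ hypotheses, with $\ln M\gg\ln^2n$, one convex program gives the minimax risk of domain adaptation to first order. The distance between domains enters it only through the two averages (A2) and (A3).

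Several questions remain. We do not know the exact constant in terms of VC dimension. Our optimality result concerns assumptions on the risks of one reference hypothesis, and joint assumptions on several might permit smaller bounds. Finally, our rule comes from a minimax theorem and keeps one weight per hypothesis, so efficient versions for structured classes would require further ideas.

## A Basic Facts About Profiles

**Concavity.** The admissible profiles form a convex set. It contains the profile $p=V=Y=0$, for which $I=0$. The function $B$ is an infimum of affine functions, so it is concave.

Let $V'$ be $\mathrm{Bernoulli}(p)$ and independent of $(V,Y)$ given $p$. Then $\mathbb E_j\mathrm{kl}(q_j\|p)$ is the relative entropy between the laws of $(O_j,V)$ and $(O_j,V')$. Both laws are affine in $\mu$, so $I$ is convex. Hence $\Psi$ is concave on $[0,\infty)$. It is clearly nondecreasing, with values in $[0,1/2]$.

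**Lemma 3.** *Replacing $p$ by $p^\gamma=\gamma+(1-2\gamma)p$ preserves admissibility, leaves $B$ unchanged, and increases $I$ by at most 1.*

*Proof.* We have

$$|V-p^\gamma|=\gamma+(1-2\gamma)|V-p|,$$

$$2p^\gamma(1-p^\gamma)=2\gamma(1-\gamma)+(1-2\gamma)^2\,2p(1-p).$$

So the differences in (A2) and (A3) can only shrink. The map $p\mapsto p^\gamma$ is injective, so $B$ and the $q_j$ are unchanged. Finally,

$$p^\gamma[z]\ge(1-\gamma)p[z]\qquad(z=0,1).\tag{2}$$

Each relative entropy therefore grows by at most $-\ln(1-\gamma)=\ln(1+1/n)\le1/n$. ∎

**Lemma 4.** *For $p\in[\gamma,1-\gamma]$, $q\in[0,1]$ and $s\in(0,1)$,*

$$\sum_{z=0,1}q[z]^{1-s}p[z]^s\le1-s(1-s)\gamma^s\,\mathrm{kl}(q\|p),\tag{3}$$

$$\sum_{z=0,1}q[z]^{1+s}p[z]^{-s}\le1+s(1+s)\gamma^{-s}\,\mathrm{kl}(q\|p).\tag{4}$$

*Proof.* Let $f(t)=t\ln t-t+1$. For $0\le t\le1/\gamma$,

$$(1-s)t+s-t^{1-s}\ge s(1-s)\gamma^sf(t),$$

$$t^{1+s}-(1+s)t+s\le s(1+s)\gamma^{-s}f(t).$$

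Indeed, all four expressions vanish at $t=1$, as do their first derivatives. Their second derivatives are ordered in the stated way because $t^s\le\gamma^{-s}$. Substitute $t=q[z]/p[z]$, multiply by $p[z]$, and sum over $z$. ∎

## B Proof of the Main Theorem

### B.1 Proof of Lemma 1

We use the following case of Sion's theorem [18]. Let $U$ and $W$ be convex subsets of topological vector spaces, with $W$ compact. If $F:U\times W\to\mathbb R$ is continuous and convex in its first argument, and continuous and concave in its second, then $\inf_U\sup_WF=\sup_W\inf_UF$.

Let $U$ be the set of rules, with the uniform norm. Let $W$ be the set of admissible profiles with $p\in[\gamma,1-\gamma]$, with the weak topology. These are pairs of laws on a compact space, and (A1)–(A3) are closed conditions. So $W$ is compact.

Let $\kappa\ge0$ be the right derivative of $\Psi$ at $K$, which is finite because $K>0$. Every $\mu\in W$ has finite $I(\mu)$, and concavity gives

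$$B(\mu)\le\Psi(I(\mu))\le\Psi(K)+\kappa(I(\mu)-K).\tag{5}$$

Define

$$F(\text{rule},\mu)=\mathbb E_T|\varphi(p)-Y|-\frac{\kappa\,G(\mu)}{s(1-s)\gamma^s}.$$

Each $\hat q_j$ is continuous on a compact set, so it is bounded away from 0 and 1. Thus $F$ is finite and continuous in each argument. It is affine in $\mu$. It is convex in the rule because $a\mapsto a^{-s}$ is convex.

Fix $\mu\in W$. Continuous functions are dense in $L^1$, so we can choose $\varphi$ with $\mathbb E_T|\varphi(p)-Y|$ arbitrarily close to $B(\mu)$. For $0<\zeta<1/2$, the measurable choice $\hat q_j=\zeta+(1-2\zeta)q_j$ satisfies $\hat q_j[z]\ge(1-\zeta)q_j[z]$. Hence

$$\mathbb E_j\Big[\Big(\frac{p[V]}{\hat q_j[V]}\Big)^s\Big]\le(1-\zeta)^{-s}\,\mathbb E_j\sum_zq_j[z]^{1-s}p[z]^s.$$

We may approximate this choice in $L^1$ by continuous functions with values in $[\zeta,1-\zeta]$. On that range the integrand on the left is Lipschitz in $\hat q_j$. Letting $\zeta\to0$ and applying (3) gives

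$$\sup_{\text{rules}}G(\mu)\ge s(1-s)\gamma^sI(\mu).$$

Since $\varphi$ and the $\hat q_j$ are chosen separately, (5) now yields

$$\inf_UF(\cdot,\mu)\le B(\mu)-\kappa I(\mu)\le\Psi(K)-\kappa K.$$

By Sion's theorem and $b>\Psi(K)$, some rule has $F\le b-\kappa K$ on all of $W$. This is the claim. ∎

### B.2 Proof of Lemma 2

First consider the process in which the schedule is never redrawn and each sample is an infinite i.i.d. sequence. Let $\mathcal E$ be the event that every $j$ is selected at most $n_j$ times.

As $L\to\infty$, the selection counts converge in law to independent Poisson variables with means $n_j$. A Poisson variable with integer mean is at most its mean with probability strictly greater than $1/2$ [19]. There are at most four samples, so $\Pr(\mathcal E)\ge1/16$ for large $L$. The event $\mathcal E$ depends only on the schedule, and conditioning on it gives exactly our learner.

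In the unconditioned process, each selected example is independent of the past. Therefore

$$\mathbb E\Big[\Big(\frac{w_t(h)}{w_{t+1}(h)}\Big)^s\ \Big|\ \text{history before round }t\Big]=1-\frac{G(\mu_t)}L\le e^{-G(\mu_t)/L}.$$

It follows that $w_t(h)^{-s}\exp\big(\frac1L\sum_{\tau<t}G(\mu_\tau)\big)$ is a nonnegative supermartingale that starts at 1. By Markov's inequality,

$$\frac1L\sum_{t<L}G(\mu_t)\le s\ln w_L(h)+\ln(16/\delta)$$

except with probability $\delta/16$. Given $\mathcal E$, the failure probability is at most $\delta$.

By (2), one update multiplies the total weight by

$$\sum_z\bar p_t(x)[z]\,\frac{\hat q_j(o)[z]}{p_t(x)[z]}\le\frac1{1-\gamma}=1+\frac1n.$$

On $\mathcal E$ there are at most $n$ updates, so $w_L(h)\le eM$. ∎

### B.3 Proof of Theorem 2

Take the rule of Lemma 1 with $K=K_+$. Let $h$ be a hypothesis whose risks lie in $R$. In round $t$, draw $h'$ and $h''$ independently with probabilities proportional to $w_t$. In either domain $D$,

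$$\mathbb E_D|h(X)-\bar p_t(X)|=\mathbb E_{h'}P_D(h\ne h'),$$

$$\mathbb E_D\big[2\bar p_t(X)(1-\bar p_t(X))\big]=\mathbb E_{h',h''}P_D(h'\ne h'').$$

The distance assumption therefore makes the profile of $(\bar p_t(X),h(X),Y)$ admissible. By Lemma 3, $\mu_t$ is admissible too.

Risk is affine in the classifier. Averaging Lemma 1 over $t$ and applying Lemma 2 gives, with probability at least $1-\delta$,

$$\epsilon_T(\hat g)\le b+\kappa\Big(\frac{s(\ln M+1)+\ln(16/\delta)}{s(1-s)\gamma^s}-K_+\Big)=b.\qquad∎$$

## C Proof of the Lower Bound

### C.1 Proof of Theorem 3

Start with any admissible profile having $I\le K_-$. Lemma 3 turns it into an admissible $\mu$ with the same $B$, with $p\in[\gamma,1-\gamma]$, and with $I(\mu)\le K_-+1$. It suffices to prove the lower bound $B(\mu)-2\xi$.

**The domains.** For $i\le M$ and $D\in\{S,T\}$, define $P_D^i$ as follows. Draw $(p,V,Y)\sim\mu_D$, set $x_i=V$, and draw the other coordinates of $x$ independently from $\mathrm{Bernoulli}(p)$.

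By (A1), the $i$th hypothesis has risks in $R$. It disagrees with any other hypothesis with probability $\mathbb E_D|V-p|$. Two distinct hypotheses other than the $i$th disagree with probability $\mathbb E_D[2p(1-p)]$. By (A2) and (A3), the pair $(P_S^i,P_T^i)$ is adaptable.

**A reference law.** Append a labeled target test example to the $n$ training examples. For each example $e$, record its instance $x_e$ and its observation $O_e$, which includes $p_e$. Let $\mathbf P_i$ be the law of this record under the $i$th pair.

Let $\mathbf Q$ give the observations the same law, but draw all coordinates of each $x_e$ independently from $\mathrm{Bernoulli}(p_e)$. With $q_e=\mathbb E[V\mid O_e]$ computed in the domain of $e$,

$$\Lambda_i:=\frac{d\mathbf P_i}{d\mathbf Q}=\prod_e\frac{q_e[x_{e,i}]}{p_e[x_{e,i}]}.$$

Under $\mathbf Q$, conditionally on all the observations, $\Lambda_1,\dots,\Lambda_M$ are i.i.d. with mean 1.

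**Truncation.** Apply (4) to each training example, and bound the test example's likelihood ratio by $1/\gamma$. This gives

$$\mathbb E_{\mathbf P_i}\Lambda_i^s\le\gamma^{-s}\exp\big(s(1+s)\gamma^{-s}(K_-+1)\big)=\xi\,(M\xi^2)^s,$$

where the equality follows from the definition of $K_-$. Hence $\mathbf P_i(\Lambda_i>M\xi^2)\le\xi$.

Put $\bar\Lambda=\frac1M\sum_i\Lambda_i\mathbf 1\{\Lambda_i\le M\xi^2\}$, and let $a$ be its $\mathbf Q$-mean given the observations. Then $a\le1$ and $\mathbb E_{\mathbf Q}\,a\ge1-\xi$. The conditional variance of $\bar\Lambda$ is at most $M\xi^2/M=\xi^2$. Thus

$$\mathbb E_{\mathbf Q}|1-\bar\Lambda|\le\mathbb E_{\mathbf Q}(1-a)+\mathbb E_{\mathbf Q}|a-\bar\Lambda|\le2\xi.$$

**The risk.** Let $Z\in[0,1]$ be the learner's loss on the test example, averaged over its internal randomness. Under $\mathbf Q$, given the test example's $p$, its label is independent of its instance and of the training data. So $\mathbb E_{\mathbf Q}Z\ge B(\mu)$, and

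$$\frac1M\sum_i\mathbb E_{\mathbf P_i}Z\ge\mathbb E_{\mathbf Q}[\bar\Lambda Z]\ge B(\mu)-2\xi.\qquad∎$$

### C.2 Proof of Corollary 1

Put $K=\ln M$, $s=\theta/\ln(n+1)$ and $\delta=\xi=n^{-2}$. Then $(n+1)^s=e^\theta$, $s\le\theta$, and $s^{-1}\ln(16n^2)=O(\theta K)$. For small $c$ this gives

$$0\le(1-C\theta)K\le K_-\le K\le K_+\le(1+C\theta)K.$$

Theorems 2 and 3 give $\Psi(K_-)-2n^{-2}\le\mathcal M\le\Psi(K_+)+n^{-2}$. By concavity and monotonicity,

$$|\Psi(K_\pm)-\Psi(K)|\le|K_\pm/K-1|\,\big(\Psi(K)-\Psi(0)\big).\qquad∎$$

## D Proof of Theorem 4

We may assume $\delta<1/4$. We use two standard results, each of which holds with probability at least $1-\delta$.

* For fixed $h$, every $h'\in\mathcal H$ that agrees with $h$ on $\ell\ge d$ i.i.d. points satisfies $P(h'\ne h)\le C\big(d\ln(2e\ell/d)+\ln(1/\delta)\big)/\ell$ [4].
* Suppose a class has at most $\Pi$ labelings of any $2k$ points and contains a classifier of risk at most $b$. Then its empirical minimizer on $k$ examples has risk at most $b+C\sqrt{b\ln(\Pi/\delta)/k}+C\ln(\Pi/\delta)/k$ [5, Section 5].

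Keep one hypothesis for each labeling of the $2\ell$ extra unlabeled points. By Sauer's lemma, the resulting class has at most $M$ members. Passing to a subclass cannot increase the distance. By the first result, with probability at least $1-2\delta$, both risks of the representative of $h$ are within $\eta-1/n$ of those of $h$. Condition on the extra unlabeled points. For the finite-class statement, skip this step.

For each $(u,v,\rho')\in\{0,1/n,\dots,1\}^3$, run the learner of Theorem 2 with guarantee $\Psi_{u,v,\rho'}(K_+)+1/n$. One of these triples is obtained by rounding up $\rho$ and the representative's risks. Since $\Psi$ is monotone in its subscripts, that run has $\epsilon_T(\hat g)\le b$ with probability at least $1-\delta$. Moreover,

$$\int_0^1\epsilon_T(\mathbf 1\{\hat g>\tau\})\,d\tau=\epsilon_T(\hat g),$$

so some thresholding of its output has risk at most $b$.

All thresholdings of all the outputs together give at most $(n+1)^3(2k+1)$ labelings of any $2k$ points. Return their empirical minimizer on the validation sample, and apply the second result. ∎

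## E Proofs for Section 4

Fix an admissible profile with $I\le K$. In domain $D$, let $q=\mathbb E_D[V\mid p,Y]$ and

$$e_D=\mathbb E_D|V-Y|,\quad a_D=\mathbb E_D|p-Y|,\quad\Delta_D=\mathbb E_D|V-p|,\quad I_D=\mathbb E_D\mathrm{kl}(q\|p).$$

The first three are the pairwise disagreement probabilities of $V$, $Y$ and the variable $V'$ of Appendix A. They therefore satisfy the triangle inequalities. Also $B\le a_T$, $|\Delta_T-\Delta_S|\le\rho$, and $m_TI_T+m_SI_S\le K$, where empty samples are omitted.

We claim that

$$|a_D-e_D|\le\min\Big\{\sqrt{I_D/2},\ \sqrt{2I_D\Delta_D}\Big\}.\tag{6}$$

Since $a_D-e_D=\mathbb E_D[(1-2Y)(p-q)]$, the left side is at most $\mathbb E_D|p-q|$. The first bound follows from Pinsker's inequality. For the second, put $w=p(1-q)+q(1-p)$, so that $\mathbb E_Dw=\Delta_D$. Every $t$ between $p$ and $q$ has $t(1-t)\le w$. Taylor's theorem then gives $(p-q)^2\le2w\,\mathrm{kl}(q\|p)$, and Cauchy–Schwarz proves (6).

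### E.1 Proof of Proposition 1

Write $\bar\alpha=1-\alpha$ and $\Gamma=\Gamma_\alpha(K)$, and let $\Psi^*$ be the minimum in the statement. By (6) and Cauchy–Schwarz,

$$\alpha(a_T-e_T)+\bar\alpha(a_S-e_S)\le\Gamma.\tag{7}$$

Combining (7) with $a_T-e_T\le\Delta_S+\rho\le(a_S-e_S)+2e_S+\rho$ gives $a_T\le e_T+\Gamma+\bar\alpha(2e_S+\rho)$. Applied to the box $[0,u]\times[0,v]$, this shows

$$\Psi^*\le u+2\bar\alpha v+\Gamma+\bar\alpha\rho.\tag{8}$$

If $\alpha\le1/2$, then $u\le2\bar\alpha u$ and the claim follows.

Now let $\alpha>1/2$. Combining (7) with $e_S-a_S\le\Delta_T+\rho\le a_T+e_T+\rho$ gives $(1-2\bar\alpha)a_T\le e_T+\Gamma+\bar\alpha\rho$. Applied to the box $[0,t]\times[0,t']$, this shows

$$(1-2\bar\alpha)\Psi^*\le t+\Gamma+\bar\alpha\rho.$$

Add $2\bar\alpha$ times (8) and use $2\bar\alpha\le1$. The result is $\Psi^*\le t+2(\Gamma+\bar\alpha\rho)+2\bar\alpha(u+v)$. ∎

### E.2 Proof of Proposition 2

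**Upper bound.** By (6),

$$\Delta_D\le a_D+e_D\le2e_D+I_D+\Delta_D/2.$$

Together with $\Delta_D\le1$, this gives $\Delta_D\le4e_D+2r_D$. Using (A2), we get $\Delta_T\le4\min\{u+r_T,\omega\}$. Therefore

$$B-u\le a_T-e_T\le\min\big\{\Delta_T,\sqrt{2r_T\Delta_T}\big\}\le4E.$$

When $r_T=1$, the middle step uses only $a_T-e_T\le\Delta_T\le1$.

**Lower bound.** Suppose $z\ge0$ and $\sigma\in[0,1]$ satisfy

$$z\le\omega/2,\qquad z\sigma^2\le r_T/2,\qquad z(1-\sigma)/2\le u.$$

Write $z=z_1+z_2+z_3$ with nonnegative $z_1\le r_S/2$, $z_2\le v/2$ and $z_3\le\rho/2$. Define a profile as follows.

* **Target.** On mass $z$, let $p=1/2$, let $V$ be a fair bit, and obtain $Y$ by flipping $V$ with probability $(1-\sigma)/2$. Elsewhere let $p=V=0$, with $Y=1$ on a part of mass $u-z(1-\sigma)/2$. This part has mass at most $1/4\le(1-z)/2$.
* **Source.** On mass $z_1$, let $p=1/2$ and let $V=Y$ be a fair bit. On mass $z_2$, let $p=1/2$ and let $V,Y$ be independent fair bits. Elsewhere let $p=V=Y=0$.

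The errors are $e_T=u$ and $e_S=z_2/2$. Both differences in (A2) and (A3) equal $z_3/2$. So the profile is admissible.

Since $\mathbb E[V\mid p]=p$, unlabeled samples contribute nothing to $I$. Thus $I\le m_Tz\sigma^2+m_Sz_1\ln2\le K$. Direct calculation gives $B=u+z\sigma/2$.

If $\min\{u,\omega\}\ge r_T$, take $z=\min\{u,\omega\}/2$ and $\sigma^2=r_T/\min\{u,\omega\}$. Otherwise take $z=\min\{\omega,r_T\}/2$ and $\sigma=1$. In both cases $z\sigma/2\ge E/8$. ∎

### E.3 Proof of Proposition 3

**Upper bound.** Here $V=Y$. In domain $D$, put

$$\tilde q=\mathbb E_D[V\mid p],\qquad W_D=\mathbb E_D[2\tilde q(1-\tilde q)],\qquad U_D=\mathbb E_D\mathrm{kl}(\tilde q\|p).$$

Then $B=\mathbb E_T\min\{\tilde q,1-\tilde q\}\le W_T\le1/2$. The binary entropy satisfies $H(a)\ge4(\ln2)\,a(1-a)$, so

$$I_D=\mathbb E_DH(\tilde q)+U_D\ge2(\ln2)W_D.$$

It follows that $m_TW_T+m_SW_S\le K_2/2$.

Next, $\Delta_D-W_D=\mathbb E_D[(p-\tilde q)(1-2\tilde q)]$, which is at most $\sqrt{U_D/2}$ in absolute value. Since $m'(U_S+U_T)\le K$, condition (A2) gives $W_T\le W_S+\rho'$, where $\rho'=\rho+\sqrt{K/m'}$. Hence $m_TW_T\le K_2/2$ and $mW_T\le K_2/2+m_S\rho'$. So $B\le\Phi(\rho')$.

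**Lower bound.** Set $W_T=\Phi(\rho)$ and $W_S=\max\{\Phi(\rho)-\rho,0\}$. In domain $D$, on mass $2W_D$, let $p=1/2$ and let $V=Y$ be a fair bit. Elsewhere let $p=V=Y=0$. This profile is admissible and has $B=\Phi(\rho)$. By the definition of $\Phi$, it has $I=2(\ln2)(m_TW_T+m_SW_S)\le K$. ∎

## F Proof of Theorem 5

The admissible profiles still form a closed convex set that contains the zero profile. The specific form of the distance constraints was used in three places.

1. In Lemma 3, the additive constants still cancel, because $\sum_i\alpha_i=1$.
2. In Appendix B.3, both identities hold in each domain, so they hold in each mixture.
3. In Appendix C.1, both disagreement formulas hold in each domain, so they too hold in each mixture.

The number of samples entered only through the schedule. It now succeeds with probability at least $2^{-J}$ for large $L$. This proves the extensions of Theorems 2 and 3.

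In Appendix C.2, again take $s=\theta/\ln(n+1)$. The new value of $\theta$ gives $s^{-1}\ln(2^Jn^2)=O(\theta\ln M)$, and the rest of that proof is unchanged.

For the last claim, use the notation of Appendix E in each domain. By (A2), the triangle inequalities and (6),

$$B\le e_T+\Delta_T\le e_T+\rho_{\boldsymbol\alpha}+\sum_i\alpha_i\Delta_i\le e_T+\rho_{\boldsymbol\alpha}+\sum_i\alpha_i\Big(2e_i+\sqrt{I_i/2}\Big).$$

Now use $e_T+2\sum_i\alpha_ie_i\le2\lambda_{\boldsymbol\alpha}$, and apply Cauchy–Schwarz with $\sum_im_iI_i\le K$. ∎
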